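# Equal Trees, Unequal Terms: With Cut, Conversion Cannot Replace Tree Equality in Coinductive LJ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coinductive sequent calculus CLJ of Komendantskaya, Rozplokhas and Basold represents infinite data by fixpoint terms and compares them by conversion. Coinductive logic programming compares infinite data as trees. We show that the two comparisons give the same cut-free provability for first-order queries to Horn programs, but different provability with cut. We construct a seven-clause program with a propositional goal that is provable with guarded terms and tree equality, but not with guarded terms and conversion, whatever cut formulae are used. For a second program, tree equality gives a proof with a fixpoint term of order two, while conversion gives no proof with fixpoint terms of any order. Both programs are first-order and contain no fixpoint terms.

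## 1 Introduction

A sequent calculus with infinite data must say when two pieces of data are equal. In the calculus CLJ (Komendantskaya et al. 2020), this is the job of the axiom rule:

$$\frac{\varphi'\in\Gamma_T\cup\Gamma_A\qquad \varphi\equiv\varphi'}{\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi}\ \text{(Axiom)}$$

Here $\equiv$ is conversion, generated by β-reduction and fixpoint unfolding. Coinductive logic programming, or CoLP (Gupta et al. 2007), uses equality of infinite trees instead. We write that relation as $\approx$.

Komendantskaya et al. show that cut is not eliminable in CLJ. They translate CoLP derivations with linear unifying equations into cut-free proofs, by turning circular unifiers into fixpoint terms. They then go beyond CoLP by searching for cut formulae that contain higher-order fixpoint terms. We ask whether conversion can still stand in for tree equality at this last stage.

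Conversion is well known to be the finer relation: it distinguishes $\mathsf{fix}\,x.\,s(x)$ from $\mathsf{fix}\,x.\,s(s(x))$. This does not answer the question. A Horn program contains no fixpoint terms, so the prover chooses all of them, and can try to choose them so that the necessary conversions hold. Without cut, such a choice always exists for first-order queries (Theorem 3.1). With cut it may not, as three examples show.

**Two Streams Without a Unifier.** Write $::$ for the stream constructor, and consider the following equations in unknowns $F$, $G$ and $w$:

$$F\,x=x::F(0::x),\quad G\,x=x::G(0::0::x),\quad w=0::w,\quad F\,w=G\,w.\tag{1}$$

The first two are modelled on the two-stream program $P_{double}$, which Komendantskaya et al. leave outside their heuristic. The evident guarded terms solve (1) up to $\approx$. No fixpoint terms of any order solve it up to $\equiv$ (Proposition 5.1).

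**From Equations to Logic Programs.** System (1) has function unknowns, which a first-order program cannot express. We therefore arrange infinitely many instances of a similar problem on a grid, and require an equality only on the diagonal. A guarded term cannot give the diagonal special treatment. The resulting goal has a proof with tree equality whose cuts are all on universally closed atoms. It has no proof with guarded terms and conversion (Theorem 4.1).

**Beyond Guarded Terms.** One may hope to repair this by admitting more terms. We give a second grid program whose goal is provable with tree equality and a fixpoint of order two. With conversion it is unprovable, even if all well-typed fixpoint terms are allowed (Theorem 5.1).

In each of the two positive proofs, only one axiom goes beyond conversion. It identifies two terms that denote the same *rational* tree.

## 2 Background: Fixpoint Terms, Trees and Term Models

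We use simply typed λ-terms with $\mathsf{fix}$, over one base type $\iota$ and a first-order signature containing $0$ and $s$. We write $n$ for the numeral $s^n(0)$. Reduction consists of β and $\mathsf{fix}\,x.M\to M[\mathsf{fix}\,x.M/x]$, in any context. It is confluent, so constructors are injective and pairwise distinct up to $\equiv$. We write $M\approx N$ if $M$ and $N$ have the same Böhm tree, which we simply call their *tree*.

*Guarded base terms* are built from constants and variables of order at most 1, using application and fixpoints $\mathsf{fix}\,g.\lambda\vec y.\,f\vec M$ of order at most 1. Here $f$ is a constant and $f\vec M:\iota$. *Guarded terms* are built from variables and closed guarded base terms by application and abstraction. They are closed under substitution (Basold et al. 2019).

A *program* is a finite set of first-order Horn clauses. We leave their universal quantifiers implicit, and each "_" is a fresh variable.

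A sequent $\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi$ separates the program, the ordinary assumptions and the coinduction hypotheses. Besides (Axiom) and the structural rules, CLJ has:

- the right rules of LJ for $\wedge,\to,\forall,\exists$, and cut, with new assumptions placed in $\Gamma_A$;
- the left rules for $\wedge$ and $\forall$ in $\Gamma_T$ and $\Gamma_A$, and for $\to$ in $\Gamma_A$;
- the following two rules.

$$\frac{\Gamma_T,\psi+\Gamma_A+\Gamma_C\vdash\varphi\qquad \Gamma_T+\Gamma_A,\Gamma_C+\emptyset\vdash\xi}{\Gamma_T,\xi\to\psi+\Gamma_A+\Gamma_C\vdash\varphi}\ (\to\text{L-T})$$

$$\frac{\Gamma_T+\Gamma_A+\Gamma_C,\varphi\vdash\varphi}{\Gamma_T+\Gamma_A+\Gamma_C\vdash\varphi}\ \text{(Cofix)}$$

We abbreviate $P+\emptyset+\emptyset\vdash\varphi$ to $P\vdash\varphi$. In CLJ all terms are guarded. The calculus $\mathrm{CLJ}_\omega$ allows all well-typed terms. The calculi $\mathrm{CLJ}^{\approx}$ and $\mathrm{CLJ}^{\approx}_\omega$ use $\approx$ in place of $\equiv$ in (Axiom). Our lower bounds put no restriction on the shape of cut formulae or on the types of their quantifiers.

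The next lemma deals with all possible cuts at once. It adapts the later-modality reading of coinduction (Basold et al. 2019) to terms modulo conversion.

**Lemma 2.1 (Term model).** *Suppose $\mathrm{CLJ}_\omega$ proves $P\vdash A$ for a closed atom $A$. Then $A$ belongs to a set $I$ of closed atoms, closed under conversion, in which every atom is convertible to the head of a closed clause instance whose body lies in $I$. For a proof in CLJ, the same holds with guarded terms throughout.*

*Proof.* All terms below belong to the class that the calculus allows. Let $T(X)$ be the set of closed atoms convertible to the head of a closed clause instance with body in $X$. For ordinals $\alpha$, put $I_\alpha=T(\bigcap_{\beta<\alpha}I_\beta)$. This decreasing sequence stabilises at a fixed point $I$ of $T$.

For a closed atom $B$, let $\alpha\Vdash B$ mean $B\in I_\alpha$. Interpret $\wedge,\vee,\forall,\exists$ pointwise, with quantifiers ranging over closed terms. Let $\alpha\Vdash\varphi\to\psi$ mean that every $\beta\le\alpha$ that forces $\varphi$ forces $\psi$. Forcing is downward closed and invariant under conversion.

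Say that $\alpha$ *supports* a clause if the following holds for each closed instance and each $\beta\le\alpha$: when all $\gamma<\beta$ force the body, $\beta$ forces the head. Atoms count as clauses with empty body. Support implies forcing, and every ordinal supports $P$.

We claim that each sequent of the proof has the following property under every closing substitution. If $\alpha$ supports $\Gamma_T$ and forces $\Gamma_A$, and all $\beta<\alpha$ force $\Gamma_C$, then $\alpha$ forces the succedent.

We argue by induction on the proof. For (→L-T), the right premise gives $\beta\Vdash\xi$ for all $\beta<\alpha$. Hence $\alpha$ supports the atom $\psi$, and the left premise applies. For (Cofix), use induction on $\alpha$. The remaining cases are those of ordinary Kripke soundness. Thus $A\in I_\alpha$ for all $\alpha$. □

## 3 Conversion Suffices for Cut-free Proofs

**Theorem 3.1 (Cut-free conservativity).** *Let $P$ be a program and $A$ a first-order atom without fixpoints, with variables $\vec x$. If $P\vdash\exists\vec x.A$ has a cut-free proof in $\mathrm{CLJ}^{\approx}_\omega$, then it has a cut-free proof in CLJ.*

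*Proof.* Every succedent is a partial instance of the goal or a conjunction of atoms. The context $\Gamma_A$ is nonempty only at or above a right premise of (→L-T), where succedents have no quantifiers. So the proof has no eigenvariables, and every axiom compares quantifier-free formulae.

Replay the proof from the root, using a fresh variable at each instantiation. The axioms yield a finite set $E$ of equations between fixpoint-free first-order terms. The trees of the original instantiations form a solution $\theta$ of $E$.

Partition the subterms of $E$ by their values under $\theta$, and introduce an unknown $X_C$ for each class $C$. If $C$ contains a term $f(t_1,\dots,t_k)$, write the equation $X_C=f(X_{[t_1]},\dots,X_{[t_k]})$. It does not depend on the choice of that term. If $C$ contains only variables, write $X_C=0$.

This system has one equation for each unknown. Its circular unifier solves it up to $\equiv$ by closed guarded terms (Komendantskaya et al. 2020, Definition 4.2 and Lemma 4.1). Give each variable of $E$ the value of its class, and every other fresh variable the value $0$. By induction, each subterm $t$ of $E$ becomes convertible to the value of $X_{[t]}$. All axioms now hold by conversion. □

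## 4 Grid Programs; Proof of Separation for Guarded Terms

A *grid program* consists of the following four clauses, together with clauses that define *leaf* and its auxiliary predicates.

$$\begin{aligned}
\kappa_1:\ & grid(0,0,0,t)\wedge diag(t)\to ok\\
\kappa_2:\ & leaf(x,y,z,l,r)\wedge comm(t_1,t_2,t_3)\wedge grid(s\,x,y,z,t_1)\\
&\wedge grid(x,s\,y,z,t_2)\wedge grid(x,y,s\,z,t_3)\to grid(x,y,z,nd(l,r,t_1,t_2,t_3))\\
\kappa_3:\ & comm\big(nd(\_,\_,\_,p,q),\ nd(\_,\_,p,\_,u),\ nd(\_,\_,q,u,\_)\big)\\
\kappa_4:\ & diag(t)\to diag\big(nd(l,l,nd(\_,\_,\_,nd(\_,\_,\_,\_,t),\_),\_,\_)\big)
\end{aligned}$$

We call the last three children of $nd$ the *directions* 1, 2 and 3. For a word $w$ of directions, $|w|_k$ counts the occurrences of $k$. The word is *balanced* if $|w|_1=|w|_2=|w|_3$.

**Lemma 4.1 (Proving the goal).** *Let $P$ be a grid program, and let $L,R$ be terms with free variables among $x,y,z$. Suppose that $\mathrm{CLJ}_\omega$ proves $P\vdash\forall xyz.\,leaf(x,y,z,L,R)$, and that $L[x/y,x/z]\approx R[x/y,x/z]$. Then $\mathrm{CLJ}^{\approx}_\omega$ proves $P\vdash ok$. The additional cuts are on universally closed atoms. If the given proof is in CLJ and $L,R$ are guarded base terms, the resulting proof is in $\mathrm{CLJ}^{\approx}$.*

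*Proof.* Put

$$Z=\mathsf{fix}\,f.\lambda xyz.\ nd\big(L,\ R,\ f(s\,x)\,y\,z,\ f\,x\,(s\,y)\,z,\ f\,x\,y\,(s\,z)\big).$$

Cut on the given formula, on $\forall xyz.\,grid(x,y,z,Z\,x\,y\,z)$, and on $\forall x.\,diag(Z\,x\,x\,x)$.

The second formula follows by (Cofix) and $\kappa_2$. Its *comm* premise is convertible to an instance of $\kappa_3$. The third follows by (Cofix) and $\kappa_4$, with $t=Z(s\,x)(s\,x)(s\,x)$. Matching the head of $\kappa_4$ is the only step that uses $\approx$. Finish with $\kappa_1$ and $t=Z\,0\,0\,0$. □

**Lemma 4.2 (What conversion requires).** *Suppose $\mathrm{CLJ}_\omega$ proves $P\vdash ok$ for a grid program $P$, and take $I$ from Lemma 2.1. There are closed terms $Z_w,L_w,R_w$, for $w\in\{1,2,3\}^*$, such that:*

1. *$Z_w\equiv nd(L_w,R_w,Z_{w1},Z_{w2},Z_{w3})$;*
2. *$leaf(|w|_1,|w|_2,|w|_3,L_w,R_w)\in I$;*
3. *$L_w\equiv R_w$ whenever $w$ is balanced.*

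*For a proof in CLJ, these terms are guarded.*

*Proof.* Clause $\kappa_1$ provides $Z_\epsilon$, and repeated use of $\kappa_2$ gives the first two properties. Clause $\kappa_3$ gives $Z_{wij}\equiv Z_{wji}$. By injectivity of $nd$, the conversion class of $Z_w$ therefore depends only on the three letter counts of $w$. Finally, induction with $\kappa_4$ gives $diag(Z_w)\in I$ and $L_w\equiv R_w$ for all $w=(123)^n$. □

Our first grid program $P_1$ uses a ternary constructor $c$ and three further clauses:

$$\begin{aligned}
& eq(v,c(y,x,v))\wedge dbl(x,y,v,v,l,r)\to leaf(x,y,z,l,r)\\
& dbl\big(x,y,\ c(x,y,p),\ c(x,y,c(x,y,q)),\ l,r\big)\to dbl(x,y,p,q,\ p::l,\ q::r)\\
& eq(v,v)
\end{aligned}$$

These clauses determine the trees of $l$ and $r$. Both are streams, and we call their entries *rows*, numbered from 0. Row $n$ of $l$ has $n$ cells $c(x,y,\cdot)$, followed by infinitely many cells $c(y,x,\cdot)$. Row $n$ of $r$ is the same with $2n$ in place of $n$.

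To analyse guarded witnesses, we present them as first-order grammars. Call a term *flat* if all its subterms have order at most 1, and each of its fixpoints has the form $\mathsf{fix}\,g.\lambda\vec y.\,f\vec M$ with $f$ a constant and $f\vec M:\iota$. Reducts of flat terms are flat. A closed term of type $\iota$ that is guarded or flat β-normalises to a guarded base term.

Now apply λ-lifting to that base term. Each fixpoint becomes a symbol $N$, whose parameters are its own base-type variables and those of the enclosing fixpoints. It has one rule $N(\vec y)=f(t_1,\dots,t_k)$, where the $t_i$ are first-order terms over the symbols and $\vec y$. Constants count as symbols with trivial rules. Ground grammar terms denote closed flat terms, the rules are conversions, and some ground grammar term denotes the original term up to conversion.

For a grammar term $t$ that is not a variable, let $t\cdot k$ be its $k$-th child after applying the rule at its root. Extend this partial operation to paths. Substitutions act on the right, and $(t\sigma)\cdot u=(t\cdot u)\sigma$ whenever $t\cdot u$ is defined.

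**Lemma 4.3 (Pumping).**

1. *Let $v$ be a nonempty path such that $t\cdot v^n$ is defined for all $n$. There are variables $\vec y$, a substitution $h$ from $\vec y$ to terms over $\vec y$, a substitution $\sigma$ and a number $p\ge1$ with the following property. For every sufficiently large $n_0$, some term $e$ over $\vec y$, not itself a variable, satisfies $t\cdot v^{n_0+mp}=eh^m\sigma$ for all $m$.*
2. *Let $t_m=eh^m\sigma$, where $e$ and $h$ are over $d$ variables and $\sigma$ is ground. Let $U$ be a prefix-closed set of paths defined on every $t_m$. Suppose $t_m\cdot u\ne t_{m'}\cdot u'$ whenever $m\neq m'$ and $u,u'\in U$. Then for all $u\in U$, the term $(eh^d)\cdot u$ is defined and is not a variable.*

*Proof.* (1) Call a position on $v^\omega$ a *stair* if the rest of the path never reaches an argument of the current root symbol. From any other position, the path reaches a proper subterm of the current term. Hence there are infinitely many stairs.

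Choose two stairs with the same root $N$ whose distance is a multiple $p|v|$ of $|v|$. Let $N(\vec y)\sigma$ be the term at the first. The path between them takes $N(\vec y)$ to a term $N(\vec y)h$, and can be repeated. For $e$, follow the path from $N(\vec y)$ at the first stair to position $n_0|v|$.

(2) Suppose the claim fails for $u$. Then for each $\ell\le d$, some prefix $u_\ell$ of $u$ takes $eh^\ell$ to a variable. Two different levels $\ell,\ell'$ give the same variable $y$. So $t_\ell\cdot u_\ell=y\sigma=t_{\ell'}\cdot u_{\ell'}$, a contradiction. □

**Theorem 4.1 (Separation for guarded terms).** *The sequent $P_1\vdash ok$ has a proof in $\mathrm{CLJ}^{\approx}$ whose cut formulae are universally closed atoms. It has no proof in CLJ.*

*Proof.* Define

$$\begin{aligned}
V&=\mathsf{fix}\,f.\lambda xy.\ c(y,x,f\,x\,y),\\
F&=\mathsf{fix}\,f.\lambda xyp.\ p::f\,x\,y\,(c(x,y,p)),\\
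G&=\mathsf{fix}\,f.\lambda xyq.\ q::f\,x\,y\,(c(x,y,c(x,y,q))).
\end{aligned}$$

One use of (Cofix) proves $\forall xypq.\,dbl(x,y,p,q,F\,x\,y\,p,G\,x\,y\,q)$. This gives the *leaf* formula of Lemma 4.1 for $L=F\,x\,y\,(V\,x\,y)$ and $R=G\,x\,y\,(V\,x\,y)$. When $y=x$, every row of both streams is the infinite chain of cells $c(x,x,\cdot)$. Lemma 4.1 now gives the first claim.

For the second claim, suppose that CLJ proves the sequent. Take the terms of Lemma 4.2, and a ground grammar term $t$ for $Z_\epsilon$.

*Step 1. One context serves on and off the diagonal.* Give the *index* $(|w|_1,|w|_2)$ to the root of $Z_w$ and to every $::$-node and $c$-node of $L_w$ and $R_w$. The subtree at an indexed node determines its index $(i,j)$: descend through first children to a row, and read its eventual cell $c(j,i,\cdot)$.

Lemma 4.3(1), applied to direction 1, gives $t\cdot1^{i_0+mp}=eh^m\sigma$. Let $U$ consist of the paths that lead to indexed nodes without using direction 1. These nodes have first index $i_0+mp$, so Lemma 4.3(2) applies. Hence no path in $U$ reaches a variable from $K=eh^d$.

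In particular, we can pump $K$ along the directions 23, which gives $K\cdot(23)^{j_0+nq}=e'g^n\tau$. Apply Lemma 4.3(2) to the ground terms $e'g^n\tau\sigma$ and to the paths that lead to indexed nodes without using any direction. These nodes have second index $j_0+nq$. Hence none of these paths reaches a variable from $K'=e'g^{d'}$, where $d'$ is the number of variables of $g$.

For all $m,n\ge0$ we now have

$$t\cdot1^i(23)^j=K'g^n\tau h^m\sigma,\qquad i=i_0+(d+m)p,\quad j=j_0+(d'+n)q.\tag{2}$$

We may take $j_0$ to be any sufficiently large number without changing $q$ or $d'$. Choose it so that some instance of (2) has $i=j$.

*Step 2. Colouring the diagonal.* Consider any $c$-node in the first two subtrees of $K'$. Its first argument evaluates to $i$ in every instance of (2), or to $j$ in every instance. Neither value is constant, so the tree of this argument is $s^k(z)$ for some number $k$ and variable $z$. Call $z$ *red* in the first case and *blue* in the second. No variable has both colours, because $i-j$ is not constant.

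Fix an instance with $i=j$, and put $w=1^i(23)^i$. The value of each coloured variable is convertible to a numeral. Replace the value by that numeral, and give its occurrence of $0$ the colour of the variable.

The first two children of $K'$ now denote closed flat terms $L'$ and $R'$ with coloured zeros. Say that a cell has the colour of the zero in its first argument. Row $n$ of $L'$ has $n$ red cells, row $n$ of $R'$ has $2n$ red cells, and all later cells are blue.

*Step 3. Merging the colourings.* Since $w$ is balanced, $L'\equiv L_w\equiv R_w\equiv R'$ when colours are ignored. By confluence, $L'$ and $R'$ have a common reduct $Q$, which is flat.

Each occurrence of $0$ in $Q$ descends from one occurrence in $L'$ and one in $R'$. Label it with the pair of their colours, using "neutral" for uncoloured occurrences. Keeping either component of the labels gives a reduct of the corresponding coloured term. So row $n$ of $Q$ has the colour sequence

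$$(\mathrm{red},\mathrm{red})^n\ (\mathrm{blue},\mathrm{red})^n\ (\mathrm{blue},\mathrm{blue})^\omega.\tag{3}$$

*Step 4. No flat term has these rows.* Take a grammar for $Q$, treating the labelled zeros as distinct constants. Pump along the tails of the stream and then take heads. For new choices of $e,h,\sigma,p$, row $n_0+mp$ is $eh^m\sigma$.

The depth-$(i+1)$ truncations of the trees of the terms $yh^{m+1}\sigma$ are determined by those of the terms $yh^m\sigma$. They are therefore ultimately periodic in $m$. After passing to a subprogression, we may assume that they do not depend on $m$.

Follow the row from $eh^m$, and consider a cell met before any variable is reached. Its colour depends only on these truncations. So it has the same colour in $eh^{m+m'}\sigma$ for every $m'$. Taking $m'$ large in (3) shows that this colour is (red, red).

The whole middle block of row $n_0+mp$ therefore lies in a suffix of the row of the form $y\sigma$. There are finitely many such terms, and each determines the length of that block. But these lengths are unbounded, a contradiction. □

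## 5 Clocks and Fixpoint Terms of All Orders

The pumping argument is specific to order 1. For arbitrary terms we instead measure how quickly a stream is produced.

In this section we read $\mathsf{fix}\,x.M$ as $Y(\lambda x.M)$, with the rule $Y\to\lambda H.H(Y\,H)$. This preserves conversions and trees, so it suffices to prove the lower bounds in this λY-calculus. We use its confluence and standardisation properties, and three published facts about closed terms of type $\iota$.

- **(A)** The tree of a term is its denotation in the continuous model over partial trees, with $Y$ interpreted as least fixed point. Reinterpreting first-order constants acts on the tree by the induced continuous homomorphism (see Amadio and Curien 1998).
- **(B)** Take a finite tree automaton with trivial acceptance condition that accepts $\bot$ in every state. There is a model of λY, finite at each type, in which the value of a term determines whether its tree is accepted (Aehlig 2007; Salvati and Walukiewicz 2015, Proposition 3.2).
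- **(C)** The tree of a term has a decidable monadic second-order (MSO) theory (Ong 2006; Salvati and Walukiewicz 2014).

A *stream* is a closed term whose tree has an infinite spine of $::$-cells. Put $Y_j=\lambda H.H^j\bot$, and let $M_j$ be $M$ with every $Y$ replaced by $Y_j$.

**Definition 5.1 (Clock).** The *clock* $c_M(j)$ of a stream $M$ is the number of cells on the spine of the tree of $M_j$. The stream is *steady* if $c_M(j+1)-c_M(j)\le1$ for all sufficiently large $j$.

The clock is finite because $M_j$ normalises. By (A), it is nondecreasing and tends to infinity.

We observe clocks through fresh unary constants, called *marks*. For a mark $a$, write $a\circ N$ for $\lambda\vec y.\,a(N\vec y)$, where $N\vec y:\iota$. Put

$$Y_j^a=\lambda H.\,H^j(a\circ(Y H)).$$

Interpreting $a$ as the identity turns $Y^a_j$ into $Y$. Interpreting it as the constant function $\bot$ turns $Y^a_j$ into $Y_j$.

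**Lemma 5.1 (Clocks are invariant up to a shift).** *If streams $M$ and $N$ are convertible, there is an integer $d$ such that $c_N(j)=c_M(j+d)$ for all sufficiently large $j$. In particular, steadiness is invariant under conversion, and $M\equiv x::M$ implies that $M$ is steady.*

*Proof.* For an occurrence $o$ of $Y$ in $M$, let $c_o(j)\in\mathbb N\cup\{\infty\}$ be the spine length when only $o$ is replaced by $Y_j$. Each $c_o$ is nondecreasing and tends to infinity.

Replace every occurrence $o$ by $Y^{a_o}_{j_o}$, with distinct marks $a_o$. By (A), the first $a_o$ on the spine comes after exactly $c_o(j_o)$ cells, and is absent if this number is infinite. It follows that replacing every $o$ by $Y_{j_o}$ leaves a spine of length

$$\min_o\ c_o(j_o).\tag{4}$$

Since $c_M$ is finite, some $c_o$ is finite everywhere. Call such an occurrence *dominant*.

There is only one dominant occurrence. Suppose that $o$ and $o'$ are both dominant, and replace them by $Y_j^a$ and $Y_{j'}^b$. By (B), whether the first $a$ precedes the first $b$ on the spine depends only on the values of these two terms in a finite model. Choose an infinite set of indices on which both values are constant. Within this set we can arrange $c_o(j)<c_{o'}(j')$, and we can also arrange the opposite strict inequality. This is a contradiction.

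So for large $j$, all but one of the numbers $c_o(j)$ are infinite. Now consider a step $M\to N$. A β-step leaves the clock unchanged. If the step unfolds an occurrence $o$, then (4) gives

$$c_N(j)=\min\Big(c_o(j+1),\ \min_{o'\ne o}c_{o'}(j)\Big).$$

For large $j$, this is $c_M(j+1)$ if $o$ is dominant, and $c_M(j)$ otherwise. Composing steps proves the first claim.

If $M\equiv x::M$, we obtain $c_M(j)+1=c_M(j+d)$ for large $j$. Monotonicity forces $d\ge1$, and hence $c_M(j+1)\le c_M(j)+1$. □

We can now settle the first example of the introduction.

**Proposition 5.1 (No unifier at any order).** *No closed terms $F,G,w$ satisfy the equations (1) up to conversion, where $x$ is a free variable.*

*Proof.* Suppose they do. Then $w$ is steady by Lemma 5.1. Each step $M\to N$ gives $M_j\sqsubseteq N_j\sqsubseteq M_{j+1}$ in the model of (A). So if $F\,w$ converts to $G\,w$ in $D$ steps, then $(G\,w)_j\sqsubseteq(F\,w)_{j+D}$ for all $j$.

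Fix $n>D$. Entry $n$ of $(F\,w)_{j+D}$ has at most $n+c_w(j+D)$ cells. For large $j$, entry $n$ of $G_j\,x$ is fully defined, so entry $n$ of $(G\,w)_j$ has $2n+c_w(j)$ cells. Hence, for large $j$,

$$2n+c_w(j)\ \le\ n+c_w(j+D)\ \le\ n+D+c_w(j).$$

This contradicts $n>D$. □

To observe two consecutive clock values, put

$$Y^{(j)}=\lambda H.\,H^j\big(a\circ(H\,(b\circ(Y H)))\big),$$

and let $M^{(j)}$ be $M$ with every $Y$ replaced by $Y^{(j)}$. By (A), the first $a$ on its spine comes after $c_M(j)$ cells, and the first $b$ after $c_M(j+1)$ cells. We call the cells between them *segment $j$*.

**Lemma 5.2 (Steady streams).**

1. *If the entries of a steady stream belong to a finite set of numerals, then its sequence of entries is ultimately periodic.*
2. *For each finite set $\Theta$ of types, there is a finite set $J\subseteq\mathbb N$ with the following property. A stream that uses $Y$ only at types in $\Theta$ is steady if and only if segment $j$ has at most one cell for every $j\in J$.*

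*Proof.* We have $Y^{(j+1)}\equiv\lambda H.H(Y^{(j)}H)$. So in a finite model, the value of $Y^{(j)}$ at a given type is ultimately periodic in $j$. By (B), acceptance of $M^{(j)}$ by a given automaton is therefore ultimately periodic. The threshold and period depend only on the automaton and on $\Theta$.

For (2), use the automaton that checks that the segment has at most one cell. Let $J$ be one full period beyond the threshold.

For (1), use an automaton that checks that the segment is empty. For each of the finitely many numerals, also use an automaton that checks, ignoring marks, that every entry of the segment is that numeral. For large $j$, these tests determine the entries of segment $j$. So the segments are ultimately periodic, and their concatenation is a suffix of the stream. □

Our second grid program $P_2$ has four further clauses:

$$\begin{aligned}
& runs(0,x,y,z,l)\to leaf(x,y,z,\ l,\ x::l)\\
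& rep(n,x,l,l')\wedge runs(s\,n,x,y,z,l')\to runs(n,x,y,z,\ y::z::l)\\
& rep(0,x,l,l)\\
& rep(n,x,l,l')\to rep(s\,n,x,\ x::l,\ l')
\end{aligned}$$

They force $l$ to have the entries

$$y\,z\ \ y\,z\,x\ \ y\,z\,x\,x\ \ y\,z\,x\,x\,x\ \cdots\tag{5}$$

This sequence is ultimately periodic exactly when $x=y=z$.

**Theorem 5.1 (Separation for all terms).** *The sequent $P_2\vdash ok$ has a proof in $\mathrm{CLJ}^{\approx}_\omega$ whose fixpoint terms have order at most two. It has no proof in $\mathrm{CLJ}_\omega$.*

*Proof.* With $k:\iota\to\iota$, define

$$S=\mathsf{fix}\,f.\lambda kxyz.\ \ y::z::k\big(f\,(\lambda l.\,x::k\,l)\,x\,y\,z\big).$$

We prove the following formula by (Cofix):

$$\forall nkxyz.\ \big(\forall l.\,rep(n,x,k\,l,l)\big)\to runs(n,x,y,z,S\,k\,x\,y\,z).$$

Apply the clause for *runs* with $l'=S(\lambda l.\,x::k\,l)\,x\,y\,z$. Its first premise is an instance of the assumption. Its second premise follows from the coinduction hypothesis, because the assumption and the last clause give $\forall l.\,rep(s\,n,x,x::k\,l,l)$.

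Taking $n=0$ and $k=\lambda l.l$ gives the *leaf* formula of Lemma 4.1 for $L=S(\lambda l.l)\,x\,y\,z$ and $R=x::L$. When $x=y=z$, both terms denote the constant stream. Lemma 4.1 now gives the first claim.

For the second claim, suppose that $\mathrm{CLJ}_\omega$ proves the sequent, and take the terms of Lemma 4.2. By standardisation, we may choose them so that $Z_w$ head-reduces to $nd(L_w,R_w,Z_{w1},Z_{w2},Z_{w3})$. All of them then use $Y$ only at the types at which $Z_\epsilon$ uses it. Let $J=\{j_1,\dots,j_k\}$ be given by Lemma 5.2(2) for these types.

*Step 1. The stream $L_w$ is steady exactly when $w$ is balanced.* If $w$ is balanced, then $L_w\equiv R_w\equiv|w|_1::L_w$, and Lemma 5.1 applies. Otherwise its sequence of entries (5) is not ultimately periodic, and Lemma 5.2(1) applies.

*Step 2. One tree displays all these clocks.* Take a fresh constant $sw$ of arity $k+1$, and put

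$$Y^\circ=\lambda H.\ Y\Big(\lambda f\vec y.\ sw\big(H f\vec y,\ Y^{(j_1)}H\vec y,\ \dots,\ Y^{(j_k)}H\vec y\big)\Big).$$

Let $M^\circ$ be $M$ with every $Y$ replaced by $Y^\circ$. This translation commutes with β-reduction, and

$$(Y H\vec N)^\circ\equiv sw\big((H(Y H)\vec N)^\circ,\dots\big).$$

Start at the root of the tree of $Z_w^\circ$, and take the first child at each $sw$. This follows the head reduction of $Z_w$. It therefore reaches the tree of

$$nd(L_w^\circ,R_w^\circ,Z_{w1}^\circ,Z_{w2}^\circ,Z_{w3}^\circ).$$

Interpreting $sw$ instead as the projection to its argument $i+1$ turns $Y^\circ$ into $Y^{(j_i)}$. By (A), taking child $i+1$ at every $sw$ in the tree of $L_w^\circ$ yields the tree of $L_w^{(j_i)}$. By Lemma 5.2(2), a single MSO formula on the tree of $L_w^\circ$ therefore expresses that $L_w$ is steady.

Let $\mathcal B$ be the structure on $\{1,2,3\}^*$ with the three successors and a predicate for the balanced words. We have shown that $\mathcal B$ is MSO-interpretable in the tree of $Z_\epsilon^\circ$. By (C), its MSO theory is decidable.

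*Step 3. The MSO theory of $\mathcal B$ is undecidable.* Let a word $w$ represent the two counters $|w|_1-|w|_3$ and $|w|_2-|w|_3$. Appending 1 increments the first counter, and appending 23 decrements it. Appending 2 or 13 does the same for the second counter.

Suppose both counters are nonnegative. The first is zero exactly when some word in $w(13)^*$ is balanced. The second is zero exactly when some word in $w(23)^*$ is balanced.

So the transitions of any two-counter machine are MSO-definable in $\mathcal B$. With one set variable for each control state, an MSO sentence expresses that the machine halts from zero counters. This contradicts Step 2. □

## 6 Conclusions, Related and Future Work

For first-order queries to Horn programs, conversion replaces tree equality without loss in cut-free proofs. With cut it does not, even when the prover may use fixpoint terms of every order. No improvement of theory exploration can prove our two goals in the respective calculi with conversion. One axiom about rational trees is enough to prove each of them.

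Earlier discussions of incompleteness concern derivations for which no suitable Horn lemma can be formulated (Fu et al. 2016; Farka et al. 2016). In our examples the lemmas are easy to state, and the obstacle lies in the axiom rule.

The difference between conversion and tree equality for given fixpoint terms is classical (Cardone and Coppo 1991). The idea of separating terms with equal Böhm trees by their rate of production comes from the clocked Böhm trees of Endrullis et al. (2014). Our clock counts approximation levels, and finite models make it an invariant up to a shift. Stairs are a standard tool for pushdown systems, and our presentation by first-order grammars follows Jančar (2012).

Conversion in λY is undecidable (Statman 2004), but it is recursively enumerable. Xiao and Sun (2026) recently proved that tree equivalence of recursion schemes is $\Pi^0_1$-complete, already at order four. Their theorem suggests a nonconstructive route to a separation at high orders. Our separations are explicit, arise at orders one and two, and do not come from this difference in complexity. They need only identities between terms with a common rational tree. Such identities are recursively enumerable, since one can guess the tree and apply (C).

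We leave two questions open. The first is whether a single first-order program and goal can have a proof in $\mathrm{CLJ}^{\approx}$ and none in $\mathrm{CLJ}_\omega$. Proposition 5.1 achieves the corresponding separation only for equations with function unknowns. The second is whether adding all identities between terms with a common rational tree makes CLJ as strong as $\mathrm{CLJ}^{\approx}$ on first-order queries.
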